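\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Learning Preferences from Long Histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A user who chooses repeatedly between two options tends to return to the option chosen more often before. Sadhukhan, Banerjee, Maulik and Roy describe this by a monotone preference function. For $N$ users, they obtain a Chernoff limit at rate $N^{1/3}$ for its maximum likelihood estimator and a pivotal limit for the likelihood ratio. Their theorems require histories of bounded length and exclude equal choice intensities. We treat equal intensities and histories of growing length $T$. Near a stable equilibrium, both limit laws hold and the rate improves to $(NT^2/s_T)^{1/3}$, where $s_T$ is the fluctuation scale of the underlying generalized elephant random walk. This covers the diffusive, critical and superdiffusive regimes, and the rate is optimal over Lipschitz preference functions. The range of validity depends on the arithmetic of the target point. At a badly approximable equilibrium it includes $s_T/\sqrt T\ll N\ll T^4s_T$. At a rational one it ends at $N\asymp Ts_T$, beyond which the limits are normal and chi-square. We also extend the $N^{1/3}$ theorems to unbounded, informatively stopped histories, with no assumption on joint distributions.
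\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

A long-standing subscriber of a streaming service, or a regular customer of a shop, leaves a record of hundreds of decisions. Each of them was shaped by the earlier ones, since what has been chosen often becomes more likely to be chosen again. A provider who wants to learn this mechanism can collect more users, or follow each user for longer. The two kinds of data are not interchangeable. New users are independent of the old ones, whereas a user who is followed for a long time settles into a habit and keeps returning to nearly the same state.

Le Goff and Soulier \cite{LS} studied parametric estimation for such reinforcement. Sadhukhan, Banerjee, Maulik and Roy \cite{SBMR} proposed a non-parametric model, in which the next choice probability is a non-decreasing function $h$ of the intensity-weighted share of past choices. Their main results \cite[Theorems 3.6 and 3.8]{SBMR} concern $N\to\infty$ independent users. The maximum likelihood estimator of $h$ at a point converges at rate $N^{1/3}$ to a multiple of Chernoff's distribution, and the likelihood ratio statistic converges to the pivotal law $\mathbb D$ of Banerjee and Wellner \cite{BW}. They assume that the length of a history is bounded and independent of the choices, and that the shares have smooth bivariate distributions. So the effect of long histories is left open. So is the basic case of equal intensities, where the shares are rational numbers. That case is the generalized elephant random walk of \cite{MRS}, equivalently the urn of \cite{HLS}, and it appears in both the simulations and the data analysis of \cite{SBMR}.

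This article develops the limit theory for equal intensities and histories of length $T\to\infty$. Suppose that $h$ has a single fixed point $r_*$, with slope $\gamma=h'(r_*)\in(0,1)$, and put
\begin{equation}\label{eq:s}
s_t=\begin{cases}\sqrt t,&\gamma<1/2\quad\text{(diffusive)},\\
\sqrt{t\log(t+1)},&\gamma=1/2\quad\text{(critical)},\\
t^\gamma,&\gamma>1/2\quad\text{(superdiffusive)}.\end{cases}
\end{equation}
The shares accumulate within a distance of order $s_T/T$ from $r_*$. In this region we obtain the Chernoff limit, at the rate $(NT^2/s_T)^{1/3}$, and the pivotal limit $\mathbb D$. The rate exceeds even $(NT)^{1/3}$, the cube root of the total number of observations. In the diffusive regime it equals $N^{1/3}T^{1/2}$, and $N$ may grow arbitrarily slowly.

We need two conditions: $N\gg s_T/\sqrt T$, and the target must not be too close to a fraction with small denominator. Neither can be dropped. In particular, at a fraction with denominator $q=o(T)$, the limit of the likelihood ratio changes from $\mathbb D$ to $\chi^2_1$ when $N$ passes $q^3Ts_T$, and we identify the limit at the transition. For a fixed law of the histories and general intensities, the same method removes the boundedness, independence and bivariate smoothness assumptions of \cite{SBMR}.

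Section~\ref{sec2} describes the model and the estimator, and reviews related work. The results are stated in Section~\ref{sec3} and illustrated in Section~\ref{sec4}. Section~\ref{sec5} lists what remains open, and Section~\ref{sec6} contains the proofs.

\section{Estimation of the Preference Function}\label{sec2}

\subsection{Setup and the Model}
There are $N$ independent and identically distributed users, distinguished by a superscript $(j)$ when necessary. A user makes choices $U_1,\dots,U_{T+1}\in\{0,1\}$ with positive intensities $W_1,\dots,W_{T+1}$. The share of option $1$ at time $t$ is
\[
R_t=\frac{\sum_{i\le t}U_iW_i}{\sum_{i\le t}W_i}.
\]
We assume that $(U_t,W_t)$ is adapted to a filtration $(\mathcal H_t)$, that $\{T\ge t\}\in\mathcal H_t$, and that
\begin{equation}\label{eq:model}
\PP(U_{t+1}=1\mid\mathcal H_t)=h(R_t)\quad\text{on }\{T\ge t\},\qquad t\ge1,
\end{equation}
for a non-decreasing $h:[0,1]\to[0,1]$. In \cite{SBMR} the conditioning is written on $R_t$ only. Conditioning on the whole past is what their product likelihood expresses. A user may leave for reasons that depend on past choices. A length $T$ independent of the choices is covered by including it in $\mathcal H_1$.

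\subsection{Estimation Methods}
We call the values $R^{(j)}_t$, $t\le T_j$, design points. The log-likelihood of a non-decreasing $f:[0,1]\to[0,1]$ is
\[
l(f)=\sum_{j=1}^N\sum_{t=1}^{T_j}\Big[U^{(j)}_{t+1}\log f(R^{(j)}_t)+(1-U^{(j)}_{t+1})\log\big(1-f(R^{(j)}_t)\big)\Big].
\]
Let $\hat h$ be a maximizer. It is unique at the design points, and our results hold for any monotone interpolation. For a target $r\in(0,1)$, the profile log-likelihood and the likelihood ratio statistic at the true value are
\[
l^*(c)=\max\{l(f):f(r)=c\},\qquad 2\log\lambda=2\big[l(\hat h)-l^*(h(r))\big].
\]
This is the statistic of \cite{SBMR} unless $r$ is a design point. There we impose $f(r)=c$ exactly, while their computing formula imposes $f(r)\le c$.

Let $\mathbb B$ be a two-sided standard Brownian motion and $\mathbb C=\arg\max_u\{\mathbb B(u)-u^2\}$, which has Chernoff's distribution. For $\alpha,\beta>0$, let $g_{\alpha,\beta}$, $g^-_{\alpha,\beta}$ and $g^+_{\alpha,\beta}$ be the slopes of the greatest convex minorants of $\alpha\mathbb B(u)+\beta u^2$ on $\R$, $(-\infty,0]$ and $[0,\infty)$. Let $g^0_{\alpha,\beta}$ equal $g^-_{\alpha,\beta}\wedge0$ on the negative half-line and $g^+_{\alpha,\beta}\vee0$ on the positive one. By \cite{BW}, $g_{\alpha,\beta}$ and $g^0_{\alpha,\beta}$ differ only on a bounded set, and
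\begin{equation}\label{eq:scaling}
g_{\alpha,\beta}(0)\stackrel d=2(\alpha^2\beta)^{1/3}\mathbb C,\qquad
\frac1{\alpha^2}\int\big\{g_{\alpha,\beta}^2-(g^0_{\alpha,\beta})^2\big\}\stackrel d=\mathbb D:=\int\big\{g_{1,1}^2-(g^0_{1,1})^2\big\}.
\end{equation}

These limits are classical for independent observations with a continuous covariate \cite{GW,BW}. Triangular arrays of independent observations are studied in \cite{MSK,KR}, dependent errors on a fixed design in \cite{AH,BBS}, and Harris recurrent covariates in \cite{BDF}. Apart from \cite{SBMR}, the closest work is that of Tang, Banerjee and Kosorok \cite{TBK}. They found a transition from Chernoff to normal limits for independent current status data on an equally spaced grid, and Theorem~\ref{thm:rat} is an analogue of their boundary phenomenon. Our design differs in that it is generated by the responses, collapses to a point, and lives on the unevenly spaced fractions $k/t$.

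To control this design we need a local limit theorem for the walk. For the classical elephant random walk, where $h$ is linear, such theorems are given in \cite{FHM,MT} and, in the superdiffusive regime, by Trinas and Valle \cite{TV}. We prove one for non-linear $h$ that covers the three regimes at once.

\section{Theoretical Results}\label{sec3}

\subsection{Long Histories}
We consider a sequence of experiments in which $N$, $T$ and the target $r$ vary, and suppress its index.

\begin{assumption}\label{a1}
$W_t\equiv1$ and $0<\PP(U_1=1)<1$. The function $h:[0,1]\to(0,1)$ is non-decreasing and twice continuously differentiable. It has exactly one fixed point $r_*$, and $\gamma=h'(r_*)\in(0,1)$. Neither $h$ nor the law of $U_1$ varies along the sequence.
\end{assumption}

\begin{assumption}\label{a2}
$T$ and $r$ are non-random, $T\to\infty$, and $(r-r_*)T/s_T\to z\in\R$.
\end{assumption}

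Write $S_t=U_1+\dots+U_t$, $\sigma^2=r_*(1-r_*)$ and $H=\max(\gamma,1/2)$. By \cite[Theorem 2.11]{MRS}, under Assumption~\ref{a1} the variable $(S_t-r_*t)/s_t$ converges in distribution. The limit is $N(0,\sigma^2/(1-2\gamma))$ if $\gamma<1/2$, $N(0,\sigma^2)$ if $\gamma=1/2$, and some finite random variable if $\gamma>1/2$. Our first result is the local version of this statement.

\begin{proposition}\label{prop:llt}
Under Assumption~\ref{a1}, the limit law has a bounded continuous density $\phi$ with $\phi(0)>0$. Moreover, $\sup_{t,k}s_t\PP(S_t=k)<\infty$, and for every $A>0$,
\[
\sup_{|k-r_*t|\le As_t}\Big|s_t\PP(S_t=k)-\phi\Big(\frac{k-r_*t}{s_t}\Big)\Big|\to0,\qquad t\to\infty.
\]
\end{proposition}

With $\|\cdot\|$ denoting the distance to the nearest integer, define
\begin{gather*}
\delta=\Big(\frac{s_T}{NT^2}\Big)^{1/3},\qquad \omega=\frac{N\sqrt T}{s_T},\qquad
\kappa(z)=\int_0^1v^{1-H}\phi(zv^{1-H})\,dv,\\
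Q(r,x)=\min_{q=1,2,\dots}\max\{qxT,\;T\|qr\|\}.
\end{gather*}
By Proposition~\ref{prop:llt}, $\kappa$ is continuous and strictly positive. The following is the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1} and \ref{a2} hold. If $\omega\to\infty$ and $Q(r,\delta)\to\infty$, then
\[
\Big(\frac{NT^2}{s_T}\Big)^{1/3}\big(\hat h(r)-h(r)\big)\dto\Big(\frac{4\sigma^2\gamma}{\kappa(z)}\Big)^{1/3}\mathbb C,
\qquad 2\log\lambda\dto\mathbb D.
\]
\end{theorem}

Hence the likelihood ratio confidence set calibrated by $\mathbb D$ has asymptotically exact coverage. Its construction uses neither the rate nor the regime. The condition $Q(r,\delta)\to\infty$ holds in each of the following cases.
\begin{enumerate}
\item \emph{Every target, if $N\ll Ts_T$.} Here $Q(r,\delta)\ge\delta T\to\infty$.
\item \emph{A badly approximable $r=r_*$, if $N\ll T^4s_T$.} Badly approximable means that $\|qr_*\|\ge c/q$ for some $c>0$ and all $q\ge1$. Then $Q(r,\delta)^2\ge c\delta T^2\to\infty$.
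\item \emph{All but a vanishing proportion of the targets in $|r-r_*|\le As_T/T$, if $N\ll T^4s_T$.} For fixed $A$ and $K$, the targets with $Q(r,\delta)\le K$ have Lebesgue measure at most
\[
\sum_{q\le K/(\delta T)}\Big(\frac{2Aqs_T}T+2\Big)\frac{2K}{qT}
=O\Big(\frac{s_T}T\cdot\frac1{\delta T^2}+\frac{\log T}T\Big)=o\Big(\frac{s_T}T\Big),
\]
and we may let $K\to\infty$ slowly.
\end{enumerate}

At rational targets we can also describe what happens when the arithmetic condition fails. Let $\Lambda$ be a locally finite measure on $\R$, and let $\mathbb W$ be Gaussian white noise with $\operatorname{Var}\mathbb W(I)=\Lambda(I)$. For $b\in(0,\infty)$ and $y\in\R$ put
\begin{equation}\label{eq:Psi}
\begin{split}
\mathcal Z_y(I)&=\sigma\mathbb W(I)+\int_I(b\gamma u-y)\,\Lambda(du),\\
\Psi_\infty(y)&=\mathcal Z_y(\{0\})+\sup_{u\ge0}\mathcal Z_y([-u,0))+\inf_{u\ge0}\mathcal Z_y((0,u]).
\end{split}
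\end{equation}
The measure that arises at a rational target is
\[
\Lambda_z(I)=\sum_{i\in\mathbb Z}\int_0^1\one\{i/v\in I\}\,v^{-H}\phi(zv^{1-H})\,dv.
\]
It has an atom at $0$ and no other atoms.

\begin{theorem}\label{thm:rat}
Let Assumptions~\ref{a1} and \ref{a2} hold, with $r=a/q$ in lowest terms and $q=o(T)$. Suppose that $N/(q^3Ts_T)\to b^2$, where $b\in[0,\infty]$, and put $m=NT/(qs_T)$.
\begin{enumerate}
\item[(a)] If $b=0$ and $\omega\to\infty$, the conclusions of Theorem~\ref{thm:main} hold.
\item[(b)] If $0<b<\infty$, then $\Psi_\infty$ with $\Lambda=\Lambda_z$ has a unique zero $\hat y$, and
\begin{equation}\label{eq:general}
\Big(\sqrt m\big(\hat h(r)-h(r)\big),\,2\log\lambda\Big)\dto\Big(\hat y,\ \frac2{\sigma^2}\int_0^{\hat y}\Psi_\infty(y)\,dy\Big).
\end{equation}
\item[(c)] If $b=\infty$, then $\sqrt m(\hat h(r)-h(r))\dto N(0,\sigma^2/\Lambda_z(\{0\}))$ and $2\log\lambda\dto\chi_1^2$.
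\end{enumerate}
\end{theorem}

We turn to lower bounds. Let $h_x(u)=h(u)+\frac\gamma2(x-|u-r|)_+$. If $x\to0$, then $h_x$ is eventually a non-decreasing function into $(0,1)$ with bounded Lipschitz constant, and $h_x(r)-h(r)=\gamma x/2$. Let $P$ and $P_x$ be the laws of the data under $h$ and $h_x$, and let $\TV$ be the total variation distance.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item[(a)] Under the conditions of Theorem~\ref{thm:main}, there is $c>0$ such that eventually $\TV(P,P_{c\delta})\le1/2$.
\item[(b)] Let $r=r_*$. Suppose either that $N\ll s_T/\sqrt T$, or that $r_*$ is badly approximable and $N\gg T^4s_T$. Then there is a sequence $x\to0$ with $x/\delta\to\infty$ and $\TV(P,P_x)\to0$.
\end{enumerate}
\end{theorem}

By (a), no estimator has error $o_P(\delta)$ under both $h$ and $h_{c\delta}$. So the rate in Theorem~\ref{thm:main} cannot be improved over Lipschitz preference functions. By (b), on either side of the range $s_T/\sqrt T\ll N\ll T^4s_T$ obtained at a badly approximable equilibrium, no estimator has error $O_P(\delta)$ under both $h$ and $h_x$.

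\subsection{Histories with a Fixed Law}
Finally we return to the setting of \cite{SBMR}, with general intensities, a fixed target $r_0\in(0,1)$ and $N\to\infty$. Let $\mathcal F(x)=\E\sum_{t\le T}\one\{R_t\le x\}$.

\begin{theorem}\label{thm:fixed}
In the model \eqref{eq:model}, suppose that $t^3\PP(T>t)\to0$, and that $\mathcal F$ and $h$ have positive derivatives at the point $r_0$. Then, for the target $r=r_0$,
\[
N^{1/3}\big(\hat h(r_0)-h(r_0)\big)\dto\Big(\frac{4h(r_0)(1-h(r_0))h'(r_0)}{\mathcal F'(r_0)}\Big)^{1/3}\mathbb C,\qquad2\log\lambda\dto\mathbb D.
\]
\end{theorem}

These hypotheses follow from Assumptions 3.1--3.5 of \cite{SBMR}, and the conclusions are those of their Theorems 3.6 and 3.8.

\section{Examples}\label{sec4}

The simulations of \cite{SBMR} use $h(r)=\frac25r^2+\frac3{10}$. Here $r_*=(5-\sqrt{13})/4$ and $\gamma=(5-\sqrt{13})/5<1/2$. A quadratic irrational is badly approximable. So at $r_*$ the Chernoff limit, with rate $N^{1/3}T^{1/2}$, and the limit $\mathbb D$ hold whenever $1\ll N\ll T^{9/2}$.

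The classical elephant random walk has $h(r)=\frac12+\gamma(r-\frac12)$ and $r_*=1/2$. With the same value of $\gamma$, the same limits hold at $r_*$ for $1\ll N\ll T^{3/2}$. For $N\gg T^{3/2}$, however, the estimator is asymptotically normal with rate $N^{1/2}T^{1/4}$, and the likelihood ratio is asymptotically $\chi_1^2$. The $0.95$-quantile of $\mathbb D$ is about $2.3$ \cite{BW}. A nominal $95\%$ set calibrated by $\mathbb D$ then has limiting coverage of only about $87\%$.

\section{Conclusion}\label{sec5}

Long histories speed up the estimation of the preference function near an equilibrium, and likelihood ratio inference stays pivotal until the data resolve the fractions near the target. Several cases remain open. We have not found the limit when $N\asymp s_T/\sqrt T$, and we have shown that $\omega\to\infty$ cannot be dropped only at the equilibrium itself. Long histories with random intensities, and preference functions with several fixed points, would need an extension of Proposition~\ref{prop:llt}.

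\section{Proofs of the Theoretical Results}\label{sec6}

Constants $c,C>0$ may change from line to line and do not depend on $N$, $T$ or $t$. Intervals may be open, closed, half-open or single points, and $|I|$ denotes length. Define
\[
\nu(I)=\sum_{j}\sum_{t\le T_j}\one\{R^{(j)}_t\in I\},\qquad
M(I)=\sum_{j}\sum_{t\le T_j}\big(U^{(j)}_{t+1}-h(R^{(j)}_t)\big)\one\{R^{(j)}_t\in I\}.
\]
Let $\mu=\E\nu$, and let $\nu_1$ be the contribution of the first user to $\nu$. Let $M^*(J)$ be the supremum of $|M(I)|$ over intervals $I\subset J$. When $T$ is bounded, ordering the pairs $(j,t)$ lexicographically makes $M(I)$ a sum of martingale differences, by \eqref{eq:model}.

We first reduce the limit theorems to estimates on $\mu$ and $M^*$, and then prove these estimates.

\subsection{A General Limit Theorem}
For $p\in(0,1)$ let
\begin{align*}
Z_p(I)&=\sum_j\sum_{t\le T_j}(U^{(j)}_{t+1}-p)\one\{R^{(j)}_t\in I\}=M(I)+\int_I(h-p)\,d\nu,\\
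\Psi(p)&=Z_p(\{r\})+\max_{e\le r}Z_p([e,r))+\min_{e\ge r}Z_p((r,e]).
\end{align*}
The function $\Psi$ is continuous and non-increasing. The next lemma rests on the description of the constrained estimator in \cite{BW}, and is close to the Lagrange multiplier description in \cite{GJ}.

\begin{lemma}\label{lem:score}
On $(0,1)$ we have $(l^*)'(p)=\Psi(p)/(p(1-p))$. Consequently, if $\Psi$ takes both signs, then $\Psi(\hat h(r))=0$ and
\[
2\log\lambda=2\int_{h(r)}^{\hat h(r)}\frac{\Psi(p)}{p(1-p)}\,dp.
\]
\end{lemma}

\begin{proof}
Let $f^-$ and $f^+$ be the isotonic regressions of the data strictly to the left and strictly to the right of $r$. The maximizer subject to $f(r)=p$ equals $f^-\wedge p$ on the left and $f^+\vee p$ on the right \cite{RWD,BW}. So $l^*:[0,1]\to[-\infty,0]$ is continuous, and apart from finitely many $p$,
\[
p(1-p)(l^*)'(p)=Z_p(\{f^->p\})+Z_p(\{r\})+Z_p(\{f^+<p\}).
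\]
An isotonic regression is the slope of the greatest convex minorant of the cumulative sum diagram. Hence $\{f^\pm<p\}$ minimizes $Z_p$ among the initial segments of the design points on its side. On the left, its complement therefore maximizes $Z_p$ among final segments. The right-hand side is thus $\Psi(p)$. The last assertion follows because $\hat h(r)$ maximizes $l^*$.
\end{proof}

Consider a sequence of experiments with targets $r$, together with scales $\ell\to0$, $m\to\infty$ and $\rho$ such that $\rho/\ell\to\infty$ and $\ell\sqrt m\to b\in(0,\infty]$. We impose the following conditions, in which the inequalities need only hold eventually.
\begin{enumerate}
\item[(C1)] $h(r)\to h_*\in(0,1)$, and we write $\sigma^2=h_*(1-h_*)$. For some $\gamma>0$, the ratio $(h(r+x)-h(r))/x$ is at least $\gamma/2$ for $0<|x|\le\rho$. For every $A$ it tends to $\gamma$ uniformly in $0<|x|\le A\ell$.
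\item[(C2)] $T\le\bar T$ for a non-random $\bar T=o(m)$. For every bounded interval $I$, $\mu(r+\ell I)/m\to\Lambda(I)$, where $\Lambda$ is locally finite and has no atoms outside $0$.
\item[(C3)] For some $A_0$ and all $x\in[A_0\ell,\rho]$, we have $\mu(r\pm(x/2,x])\ge cmx/\ell$ and $\mu([r-x,r+x])\le Cmx/\ell$.
\item[(C4)] $m^{-2}\E M^*(J)^4\le C(\mu(J)/m+|J|/\ell)^2+o(1)$, uniformly over intervals $J$.
\item[(C5)] $M^*([0,1])=o_P(m\rho^2/\ell)$.
\end{enumerate}

\begin{proposition}\label{prop:gen}
Assume (C1)--(C5).
\begin{enumerate}
\item[(a)] If $b=1$ and $\Lambda(du)=\kappa\,du$ for a constant $\kappa>0$, then $\sqrt m(\hat h(r)-h(r))\dto(4\sigma^2\gamma/\kappa)^{1/3}\mathbb C$ and $2\log\lambda\dto\mathbb D$.
\item[(b)] If $b<\infty$ and $\Lambda(\{0\})>0$, then $\Psi_\infty$ has a unique zero $\hat y$ and \eqref{eq:general} holds.
\item[(c)] If $b=\infty$ and $\Lambda(\{0\})>0$, then $\sqrt m(\hat h(r)-h(r))\dto N(0,\sigma^2/\Lambda(\{0\}))$ and $2\log\lambda\dto\chi_1^2$.
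\end{enumerate}
\end{proposition}

\begin{proof}
Put $p_y=h(r)+y/\sqrt m$, $\tilde\Psi(y)=\Psi(p_y)/\sqrt m$ and $\tilde\nu(I)=\nu(r+\ell I)/m$. Then
\begin{equation}\label{eq:local}
\frac{Z_{p_y}(r+\ell I)}{\sqrt m}=\frac{M(r+\ell I)}{\sqrt m}+\int_I\Big\{\sqrt m\big(h(r+\ell u)-h(r)\big)-y\Big\}\tilde\nu(du).
\end{equation}

\emph{Step 1: local convergence.} The users are independent and $\nu_1\le\bar T$, so
\begin{equation}\label{eq:var}
\operatorname{Var}\nu(I)\le\bar T\mu(I).
\end{equation}
By (C2), $\tilde\nu(I)\to\Lambda(I)$ in probability. By monotonicity and the continuity of the limit, this is uniform over $I=(0,u]$ and $I=[-u,0)$ with $u\le A$.

For a step function $f$ of bounded support, $m^{-1/2}\int f((x-r)/\ell)\,M(dx)$ is a sum of martingale differences of size $O(m^{-1/2})$. Their conditional variances add up to $\sigma^2\int f^2d\Lambda+o_P(1)$. By the martingale central limit theorem \cite[Corollary 3.1]{HH}, the finite dimensional distributions of $M(r+\ell\,\cdot)/\sqrt m$ converge to those of $\sigma\mathbb W$. Split $(0,A]$ into $k$ equal intervals $I_i$. By (C4),
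\[
\limsup m^{-2}\,\E\max_iM^*(r+\ell I_i)^4\le C\sum_i\big(\Lambda(I_i)+A/k\big)^2,
\]
which tends to $0$ as $k\to\infty$. The same holds on $[-A,0)$. So the convergence holds jointly for $\{0\}$, $(0,u]$ and $[-u,0)$, in the uniform norm over $u\le A$.

\emph{Step 2: localization.} Fix $Y$, and let $|y|\le Y$. Since $\ell\sqrt m$ is bounded below, there is $A_1$ with $Y/\sqrt m\le\gamma A_1\ell/2$. By (C1) and monotonicity, $h\ge p_y$ to the right of $r+A_1\ell$. Take $A\ge\max(A_0,4A_1)$, and let $\mathcal X$ be the set of numbers $x=2^{-i}\rho$, $i\ge0$, with $x\ge A\ell$. For $x\in\mathcal X$ we have $h-p_y\ge\gamma x/8$ on $r+(x/2,x]$.

By \eqref{eq:var} and (C3), the probability that $\nu<\mu/2$ on one of these intervals is at most $C\sum_{x\in\mathcal X}\bar T\ell/(mx)\to0$. Hence, with probability tending to one, for all $|y|\le Y$, $x\in\mathcal X$ and $e\ge r+x$,
\[
\int_{(r,e]}(h-p_y)\,d\nu\ge\frac{cmx^2}\ell-Y\sqrt m\,\big(\Lambda((0,A_1])+1\big)\ge\frac{cmx^2}{2\ell}.
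\]
The last inequality holds for large $A$, because $mx^2/\ell=(\ell\sqrt m)\sqrt m\,(x/\ell)^2$.

For $x\in\mathcal X$ with $x\le\rho/2$, conditions (C3) and (C4) and Markov's inequality give
\[
\PP\big(M^*((r,r+2x])\ge cmx^2/(2\ell)\big)\le C(x/\ell)^{-6}.
\]
These bounds sum to at most $CA^{-6}$, and they take care of $e\in(r+x,r+2x]$. For $e>r+\rho$ we use $x=\rho$ and (C5). So with probability at least $1-CA^{-6}-o(1)$, we have $Z_{p_y}((r,e])>0$ for all $e>r+2A\ell$ and $|y|\le Y$. As $e=r$ gives the value $0$, the minimum in $\Psi(p_y)$ can then be restricted to $e\le r+2A\ell$. The maximum on the left is treated symmetrically.

\emph{Step 3: convergence of $\tilde\Psi$.} Let $b<\infty$. By (C2) and (C3), $\Lambda(\pm(u/2,u])\ge cu$ and $\Lambda([-u,u])\le Cu$ for large $u$. So in \eqref{eq:Psi} the drift grows quadratically in $u$, while the noise is $o(u)$ almost surely. The extrema are therefore attained in a bounded set, uniformly in $|y|\le Y$. Steps 1 and 2 and \eqref{eq:local} give $\tilde\Psi\dto\Psi_\infty$, uniformly on compact sets.

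Let $b=\infty$. Given $\epsilon>0$, choose $u_1$ with $0<\Lambda((0,u_1])\le\epsilon$. For $I=(0,u]$ with $u\le u_1$, the expression \eqref{eq:local} is at least
\[
-M^*(r+\ell(0,u_1])/\sqrt m-Y\tilde\nu((0,u_1]).
\]
By Step 1, the limit of this bound tends to $0$ in probability as $\epsilon\to0$. For $u_1<u\le2A$, the expression is at least
\[
\tfrac12\gamma\ell\sqrt m\int_{(0,u_1]}v\,\tilde\nu(dv)-O_P(1),
\]
which tends to infinity in probability. So the minimum contributes $o_P(1)$ to $\tilde\Psi$, uniformly in $|y|\le Y$, and likewise the maximum. In this case $\tilde\Psi$ converges to $\Psi_\infty(y):=\sigma\mathbb W(\{0\})-y\Lambda(\{0\})$.

\emph{Step 4: the two statistics.} Suppose that $\Psi_\infty$ is almost surely strictly decreasing and has a zero $\hat y$. If non-increasing functions converge locally uniformly to such a function, their zeros converge to $\hat y$. Lemma~\ref{lem:score} and the substitution $p=p_y$ then yield \eqref{eq:general}. If $\Lambda(\{0\})>0$, the supposition holds because $\Psi_\infty(y)+y\Lambda(\{0\})$ is continuous and non-increasing. This proves (b). It also proves (c), where the limit in \eqref{eq:general} is $(\sigma\mathbb W(\{0\}),\mathbb W(\{0\})^2)/\Lambda(\{0\})$.

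In case (a), put $\alpha=\sigma/\sqrt\kappa$ and $\beta=\gamma/2$. Let $V(y)$, $V_-(y)$ and $V_+(y)$ be the minima of $\alpha\mathbb B(u)+\beta u^2-yu$ over $\R$, $(-\infty,0]$ and $[0,\infty)$, attained at $\tau(y)$, $\tau_-(y)$ and $\tau_+(y)$. Then we may write $\Psi_\infty=\kappa(V_+-V_-)$. By the law of the iterated logarithm at $0$, almost surely $\tau_-(y)<0<\tau_+(y)$ for all $y$. Also $V_\pm'=-\tau_\pm$ and $V'=-\tau$ almost everywhere. So $\Psi_\infty$ decreases strictly, from $+\infty$ to $-\infty$. At its zero, a line of slope $\hat y$ supports $\alpha\mathbb B(u)+\beta u^2$ on both sides of $0$, whence $\hat y=g_{\alpha,\beta}(0)$.

Drop the subscripts $\alpha,\beta$. For almost every $y>0$, the sets $\{g>y\}$ and $\{g^0>y\}$ are the half-lines starting at $\tau(y)$ and at $\tau_+(y)\ge\tau(y)$. Since $V_+-V=(V_+-V_-)_+$, integration by parts gives
\[
\int\big\{(g\vee0)^2-(g^0\vee0)^2\big\}=\int_0^\infty2y\big(\tau_+(y)-\tau(y)\big)dy=2\int_0^\infty(V_+-V_-)_+\,dy.
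\]
Adding the symmetric identity for the negative parts, we get $\int\{g^2-(g^0)^2\}=2\int_0^{\hat y}(V_+-V_-)\,dy$. Hence $2\sigma^{-2}\int_0^{\hat y}\Psi_\infty=\alpha^{-2}\int\{g^2-(g^0)^2\}$, and (a) follows from \eqref{eq:scaling}.
\end{proof}

\subsection{Maximal Inequalities}
The design depends on the responses, so $M([0,x])$ need not be a martingale in $x$. We use a dyadic argument of Rademacher--Menshov type (compare \cite{Mor}). For part (b) we combine it with Erd\H os's argument for the Littlewood--Offord problem \cite{Erd}, which applies because $h$ is monotone.

\begin{lemma}\label{lem:max}
Let $J\subset[0,1]$ be an interval.
\begin{enumerate}
\item[(a)] If $T\le\bar T$, then $\E M^*(J)^4\le C\big[\mu(J)^2+\mu(J)\bar T\log^4(2N\bar T)+\bar T^4\big]$.
\item[(b)] Under Assumption~\ref{a1}, with $T$ non-random,
\[
\E M^*(J)^4\le C\mu(J)\big[\mu(J)+T^{3/2}|J|+T^{1/2}\log^4(2T)\big].
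\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that for some $L,K\ge0$ and all intervals $I$,
\begin{equation}\label{eq:cluster}
\E\nu_1(I)^2\le(L|I|+K)\,\E\nu_1(I).
\end{equation}
The square function of $M(I)$ is at most $\nu(I)$. By Burkholder's inequality \cite[Theorem 2.10]{HH} and independence of the users,
\begin{equation}\label{eq:four}
\E M(I)^4\le C\E\nu(I)^2\le C\mu(I)\big[\mu(I)+L|I|+K\big].
\end{equation}
This suffices if $\mu(J)=0$ or $|J|=0$. Otherwise let $\varpi(I)=\mu(I)/\mu(J)+|I|/|J|$. Cut $J$ at a median of $\varpi$ into a point and two intervals, called cells, each of at most half the mass. Repeat this in each cell, $D$ times in all.

The pieces (cells and points) created at level $i$ are disjoint and have $\varpi$-mass at most $2^{2-i}$. By \eqref{eq:four}, the sum of $\E M(I)^4$ over them is at most $C\mu(J)[2^{-i}(\mu(J)+L|J|)+K]$. An initial segment of $J$ is a disjoint union of at most two pieces from each level and a subinterval of a level $D$ cell. Every subinterval of $J$ is a difference of two initial segments. Minkowski's inequality therefore gives
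\begin{equation}\label{eq:chain}
\E M^*(J)^4\le C\mu(J)\big[\mu(J)+L|J|+KD^4\big]+C\,\E\max_IM^*(I)^4,
\end{equation}
where the maximum is over the cells of level $D$.

(a) Here \eqref{eq:cluster} holds with $L=0$ and $K=\bar T$. Take $D=\lceil2\log_2(N\bar T)\rceil+2$. As $\mu(J)\le N\bar T$, each level $D$ cell has $\mu(I)\le1/(N\bar T)$. The number $B_I$ of users who visit $I$ is binomial with mean at most $\mu(I)\le1$, and $M^*(I)\le\bar TB_I$. The claim follows from
\[
\E\max_IB_I^4\le1+\sum_I\E\big[B_I^4\one\{B_I\ge2\}\big]\le1+C\sum_I\mu(I)^2\le C.
\]

(b) We first show that
\begin{equation}\label{eq:LO}
\PP(S_t=k\mid S_u)\le C(t-u+1)^{-1/2},\qquad 1\le u\le t.
\end{equation}
Let $\eta_0=\min(h(0),1-h(1))\in(0,1/2)$. Generate the steps after time $u$ as follows. With probability $2\eta_0$, the choice $U_{i+1}$ is a fair coin. Otherwise it equals $\one\{\vartheta_i\le(h(S_i/i)-\eta_0)/(1-2\eta_0)\}$, with $\vartheta_i$ uniform on $(0,1)$.

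Condition on everything except the values of the fair coins, and let $B$ be their number. Since $h$ is non-decreasing, each map $S_i\mapsto S_{i+1}$ is strictly increasing. Changing a coin from $0$ to $1$ therefore strictly increases $S_t$. So $\{S_t=k\}$ is an antichain in $\{0,1\}^B$, and by Sperner's theorem it has probability at most $C(B+1)^{-1/2}$. Now $B$ is binomial with $\E(B+1)^{-1}\le1/(2\eta_0(t-u+1))$, and \eqref{eq:LO} follows.

At most $T|I|+1$ values of $k$ satisfy $k/t\in I$. Hence
\[
\E\nu_1(I)^2\le C\sum_{u\le T}\PP(R_u\in I)\sum_{t=u}^T\frac{T|I|+1}{\sqrt{t-u+1}},
\]
which gives \eqref{eq:cluster} with $L=CT^{3/2}$ and $K=CT^{1/2}$. Take $D=\lceil2\log_2T\rceil+2$. A level $D$ cell is shorter than $T^{-2}$, so it contains at most one fraction with denominator at most $T$. For such a cell $M^*(I)=|M(I)|$, and the last term of \eqref{eq:chain} is absorbed in the first.
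\end{proof}

\subsection{The Local Limit Theorem}
Let Assumption~\ref{a1} hold, and put $X_t=S_t-r_*t$. The ratio $(h(x)-r_*)/(x-r_*)$ is non-negative and continuous on $[0,1]$, with value $\gamma<1$ at $r_*$. It never equals $1$, because the fixed point is unique. So it is bounded by some $\theta\in[3/4,1)$. From \eqref{eq:s},
\begin{equation}\label{eq:sreg}
c(t/T)^\theta\le s_t/s_T\le(t/T)^{1/2}\quad(1\le t\le T),\qquad\sum_{u\le t}(t/u)^{2\gamma}\asymp s_t^2.
\end{equation}

\begin{lemma}\label{lem:conc}
With $\eta=(1-\theta)/2$, we have $\PP(|R_t-r_*|>t^{-\eta}/2)\le2\exp(-ct^{2\eta})$ and $\E X_t^2\le Cs_t^2$.
\end{lemma}

\begin{proof}
Write $X_{t+1}=(1+a_t/t)X_t+(U_{t+1}-h(R_t))$, where $a_t\in[0,\theta]$ is the ratio above at $R_t$. By Hoeffding's lemma, for all real $\xi$,
\[
\E\cosh(\xi X_{t+1})\le e^{\xi^2/8}\,\E\cosh\big(\xi(1+\theta/t)X_t\big).
\]
Iterating, and using $2\theta>1$, we get $\E\cosh(\xi X_t)\le\exp(C\xi^2t^{2\theta})$. This gives the first claim. Outside the event in that claim, $a_t\le\gamma+Ct^{-\eta}$. So $\E X_{t+1}^2\le(1+2\gamma/t+Ct^{-1-\eta})\E X_t^2+C$, and the second claim follows from \eqref{eq:sreg}.
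\end{proof}

As in \cite{TV}, we pass from weak to local convergence through equicontinuity. We obtain equicontinuity by applying Nash's energy method \cite{Nash} to the differences of the probability mass function.

\begin{proof}[Proof of Proposition~\ref{prop:llt}]
\emph{Step 1: an energy estimate.} For $k\in\mathbb Z$ let $p_t(k)=\PP(S_t=k)$ and $d_t(k)=p_t(k)-p_t(k-1)$. Put
\[
n_t=\sum_kp_t(k)^2,\qquad w_t=\sum_kd_t(k)^2,\qquad v_t=\sum_k\big(d_t(k)-d_t(k-1)\big)^2.
\]
The Fourier transform of $p_t$ is bounded by $1$. Split the integrals in Parseval's identity according to whether $|1-e^{i\xi}|\le x$. This gives $n_t\le Cx+x^{-2}w_t$ and $w_t\le Cx^3+x^{-2}v_t$ for every $x>0$. Hence
\begin{equation}\label{eq:nash}
n_t\le Cw_t^{1/3},\qquad v_t\ge cw_t^{5/3}.
\end{equation}
By Lemma~\ref{lem:conc} and the Cauchy--Schwarz inequality, $n_t\ge ct^{\eta-1}$. Thus
\begin{equation}\label{eq:wlow}
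w_t^{-1/3}\le Ct^{1-\eta}.
\end{equation}

Extend $h$ to $\R$ with two bounded derivatives and with values in a compact subset of $(0,1)$. Fix a large $t$ and write $h_k=h(k/t)$, $A_k=1-h_k$ and $B_k=h_{k-2}$. Taking differences in $p_{t+1}(k)=(1-h_k)p_t(k)+h_{k-1}p_t(k-1)$ gives
\begin{equation}\label{eq:drec}
d_{t+1}(k)=A_kd_t(k)+B_kd_t(k-1)-(h_k-2h_{k-1}+h_{k-2})\,p_t(k-1).
\end{equation}
By the identity $(Ax+By)^2=(A+B)(Ax^2+By^2)-AB(x-y)^2$,
\[
\sum_k\big(A_kd_t(k)+B_kd_t(k-1)\big)^2\le\sum_k\Gamma_kd_t(k)^2-cv_t,
\]
where $\Gamma_k=(A_k+B_k)A_k+(A_{k+1}+B_{k+1})B_{k+1}$. Up to errors $O(t^{-2})$, both $A_k+B_k$ and $A_{k+1}+B_{k+1}$ equal $1-2h'(k/t)/t$, and $A_k+B_{k+1}$ equals $1-h'(k/t)/t$. So $\Gamma_k=1-3h'(k/t)/t+O(t^{-2})$.

If $|k/t-r_*|\le t^{-\eta}$, then $\Gamma_k\le1-3\gamma/t+Ct^{-1-\eta}$. By Lemma~\ref{lem:conc}, the other $k$ contribute at most $C\exp(-ct^{2\eta})$ in total. The last term of \eqref{eq:drec} has $\ell^2$-norm at most $Ct^{-2}n_t^{1/2}$. Using \eqref{eq:nash}, we obtain
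\[
w_{t+1}\le\Big(1-\frac{3\gamma}t+\frac C{t^{1+\eta}}\Big)w_t-cw_t^{5/3}+C\big(t^{-2}w_t^{2/3}+t^{-4}w_t^{1/3}+e^{-ct^{2\eta}}\big).
\]
By \eqref{eq:wlow}, the last bracket is at most $Ct^{-1-\eta}w_t$. Since $(1-x)^{-2/3}\ge1+2x/3$ for $x<1$, it follows that for large $t$,
\[
w_{t+1}^{-2/3}\ge\big(1+2\gamma/t-Ct^{-1-\eta}\big)w_t^{-2/3}+c.
\]
Iteration and \eqref{eq:sreg} give $w_t^{-2/3}\ge cs_t^2$, that is, $w_t\le Cs_t^{-3}$.

\emph{Step 2: local convergence.} By the Cauchy--Schwarz inequality,
\[
\sup_kp_t(k)^2\le2(n_tw_t)^{1/2}\le Cs_t^{-2},\qquad s_t|p_t(k)-p_t(k')|\le C\big(|k-k'|/s_t\big)^{1/2}.
\]
Consider the piecewise linear functions with value $s_tp_t(k)$ at $(k-r_*t)/s_t$. They are uniformly bounded and equicontinuous. Every locally uniform subsequential limit is a continuous density of the limit law of $X_t/s_t$, and such a density is unique. The Arzel\`a--Ascoli theorem now gives all the assertions except $\phi(0)>0$ for $\gamma>1/2$.

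\emph{Step 3: positivity.} Let $\gamma>1/2$, $\beta=(\gamma-1/2)/\sigma^2$ and $F_t=\exp(-\beta X_t^2/t)$. Given $X_t$, the increment $X_{t+1}-X_t$ has mean $\gamma X_t/t+O(X_t^2/t^2)$ and second moment $\sigma^2+O(|X_t|/t)$. On $\{|X_t|\le\sqrt t\log t\}$, a second order expansion of the exponential gives
\[
\frac{\E(F_{t+1}\mid X_t)}{F_t}=1-\frac{\beta\sigma^2}t+\frac{\beta X_t^2}{t^2}\big(1-2\gamma+2\beta\sigma^2\big)+O(t^{-3/2}\log^3t).
\]
The bracket vanishes by the choice of $\beta$. Off this event, $F_t\le t^{-3}$ for large $t$.

Fix a large $t_0$, and let $G_t=\E(F_t\mid S_{t_0}=\lfloor r_*t_0\rfloor)$. The conditioning event has positive probability, and $G_{t_0}\ge1/2$. For $t\ge t_0$,
\[
G_{t+1}\ge c_tG_t-t^{-3},\qquad c_t=1-(\gamma-1/2)/t-t^{-5/4}.
\]
If $t_0$ is large enough, then $\Pi_t=\prod_{u=t_0}^{t-1}c_u\ge\frac12(t_0/t)^{\gamma-1/2}$, and
\[
G_t/\Pi_t\ge\tfrac12-\sum_{u\ge t_0}u^{-3}/\Pi_{u+1}\ge\tfrac14.
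\]
Therefore $\liminf t^{\gamma-1/2}\E F_t>0$. On the other hand, Step 2 and dominated convergence give $t^{\gamma-1/2}\E F_t\to\phi(0)\sqrt{\pi/\beta}$, because $\sqrt t=o(s_t)$.
\end{proof}

\subsection{The Mean Occupation Measure}
In this subsection Assumptions~\ref{a1} and \ref{a2} hold and $\rho=s_T/T$.

\begin{lemma}\label{lem:occ}
Let $I$ be a bounded interval.
\begin{enumerate}
\item[(a)] If $0<x\le\rho$, $x/\rho\to\chi$ and $Q(r,x)\to\infty$, then $\delta^3x^{-1}\mu(r+xI)\to\int_I\kappa(z+\chi u)\,du$.
\item[(b)] If $r=a/q$ in lowest terms, $q=o(T)$ and $x=1/(qT)$, then $\delta^3x^{-1}\mu(r+xI)\to\Lambda_z(I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (b) we have $x/\rho\to\chi=0$. By definition,
\begin{equation}\label{eq:occ}
\frac{\delta^3}x\mu(r+xI)=\frac1{xT^2}\sum_{t=1}^T\ \sum_{k:\,k/t\in r+xI}s_T\,p_t(k).
\end{equation}
Write $v=t/T$ and $k/t=r+xu$, and fix $\epsilon>0$. By Proposition~\ref{prop:llt}, uniformly in $v\in[\epsilon,1]$ and $u\in I$,
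\begin{equation}\label{eq:late}
s_Tp_t(k)=v^{-H}\phi\big((z+\chi u)v^{1-H}\big)+o(1).
\end{equation}
For the early times, consider a reduced fraction $a'/q'$ with $q'\le T$. The bound $p_t\le C/s_t$ and \eqref{eq:sreg} give
\begin{equation}\label{eq:early}
\sum_{i\le\epsilon T/q'}s_T\,p_{iq'}(ia')\le C\sum_{i\le\epsilon T/q'}(iq'/T)^{-\theta}\le C\epsilon^{1-\theta}\lfloor T/q'\rfloor.
\end{equation}
Here $\lfloor T/q'\rfloor$ is the number of pairs $(t,k)$ with $1\le t\le T$ and $k/t=a'/q'$. So the times $t\le\epsilon T$ contribute $O(\epsilon^{1-\theta})$ to \eqref{eq:occ}, provided the double sum has $O(xT^2)$ terms.

(a) The points $(v,w)=(t/T,(k-rt)/(xT))$, $(t,k)\in\mathbb Z^2$, form a lattice $\mathcal L$ of covolume $1/(xT^2)$, and $u=w/v$. The dual lattice consists of the vectors $(T(ir-i'),ixT)$, $(i,i')\in\mathbb Z^2$. Its non-zero vectors have length at least $Q'=\min(T,Q(r,x))\to\infty$. For smooth compactly supported $f$, Poisson summation gives
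\[
\Big|\frac1{xT^2}\sum_{\mathcal L}f-\int f\Big|\le C_f\sum_{\xi\ne0}|\xi|^{-3}\le C_f'\,(Q')^{-3}\to0,
\]
where $\xi$ runs over the dual lattice, whose points are $Q'$-separated. So the normalized counting measure of $\mathcal L$ converges vaguely to Lebesgue measure.

The terms of \eqref{eq:occ} correspond to points of $\mathcal L$ in a fixed rectangle, so there are $O(xT^2)$ of them. By \eqref{eq:late} and $dw=v\,du$, the part of \eqref{eq:occ} with $t>\epsilon T$ converges to
\[
\int_I\int_\epsilon^1v^{1-H}\phi\big((z+\chi u)v^{1-H}\big)\,dv\,du.
\]
Now let $\epsilon\to0$.

(b) Here $u=i/v$ with $i=qk-at\in\mathbb Z$, and only finitely many $i$ occur for $u\in I$. For each $i$, the admissible $t$ form one residue class modulo $q$. So there are $O(T/q)=O(xT^2)$ terms. For each $i$, by \eqref{eq:late}, the terms with $t>\epsilon T$ form, up to $o(1)$, a Riemann sum with mesh $q/T=1/(xT^2)\to0$ for
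\[
\int_\epsilon^1\one\{i/v\in I\}\,v^{-H}\phi(zv^{1-H})\,dv.
\]
Sum over $i$ and let $\epsilon\to0$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:rat}]
If $r=a/q$ in lowest terms, then
\begin{equation}\label{eq:Qrat}
Q(r,x)\ge\min(qxT,\,T/q),
\end{equation}
because $\|q'r\|\ge1/q$ unless $q$ divides $q'$. Also $(q\delta T)^{-3}=N/(q^3Ts_T)$. So Theorem~\ref{thm:rat}(a) follows from Theorem~\ref{thm:main}.

For the other assertions we apply Proposition~\ref{prop:gen} with $\rho=s_T/T$ and $m=\ell\delta^{-3}$. Note that $\delta^{-3}=\omega T^{3/2}$.
\begin{itemize}
\item For Theorem~\ref{thm:main}, take $\ell=\delta$. Then $\ell\sqrt m=1$, $m=\omega^{2/3}T$ and $(\rho/\ell)^3=Ns_T^2/T$.
\item For Theorem~\ref{thm:rat}(b) and (c), take $\ell=1/(qT)$. Then $m=NT/(qs_T)\ge cT^2$, $\ell\sqrt m\to b$, $\rho/\ell=qs_T$ and $\omega\ge cT^{3/2}$.
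\end{itemize}
In both cases $\omega\to\infty$, hence $N\to\infty$. Also $T=o(m)$ and $\rho/\ell\to\infty$.

Condition (C1) holds since $r\to r_*$ and $\rho\to0$. Condition (C2) follows from Lemma~\ref{lem:occ}, with $\Lambda(du)=\kappa(z)\,du$ and $\Lambda=\Lambda_z$ respectively.

For (C3), take $c=\frac14\min_{|u|\le1}\kappa(z+u)$ and $C=3\max_{|u|\le1}\kappa(z+u)$. If no $A_0$ worked, one of the bounds would fail along a subsequence, at points $x\le\rho$ with $x/\ell\to\infty$ and $x/\rho\to\chi\in[0,1]$. Along this subsequence $Q(r,x)\to\infty$, by the monotonicity of $Q$ in $x$ in the first case and by \eqref{eq:Qrat} in the second. This contradicts Lemma~\ref{lem:occ}(a).

Condition (C4) follows from Lemma~\ref{lem:max}(b), because $T^{3/2}\le m/\ell$ eventually and $T^{1/2}\log^4(2T)=o(m)$.

For (C5), cover $[0,1]$ by its intersections with $J_0=[r_*-\rho,r_*+\rho]$ and with the intervals $r_*\pm(2^{i-1}\rho,2^i\rho]$, $i\ge1$. Write $J_i$ for either of the two intervals with index $i$. By Markov's inequality, Lemma~\ref{lem:conc} and \eqref{eq:sreg},
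\[
\mu(J_i)\le CN(2^i\rho)^{-3/2}\sum_{t\le T}(s_t/t)^{3/2}\le CNT\,2^{-3i/2},
\]
and the final bound is trivial for $i=0$. As $T\le Cs_T^2$, Lemma~\ref{lem:max}(b) gives
\[
\E M^*(J_i)^4\le CNT\,2^{-3i/2}\big[NT+2^i\sqrt T\,s_T\big]\le C2^{-i/2}N^2s_T^4.
\]
Summing the fourth roots, we get $M^*([0,1])=O_P(\sqrt N\,s_T)$. Since $m\rho^2/\ell=Ns_T$, this proves (C5).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point method. By the chain rule, the Kullback--Leibler divergence satisfies $\mathrm{KL}(P,P_x)\le Cx^2\mu([r-x,r+x])$. Under the conditions of (a), Lemma~\ref{lem:occ} gives $\mu([r-\delta,r+\delta])\le C\delta^{-2}$. So (a) follows from Pinsker's inequality by taking $c$ small.

Next let $r_*$ be badly approximable and $N\gg T^4s_T$. For $x=cT^{-2}$ with $c$ small, no fraction with denominator at most $T$ lies within $x$ of $r_*$. Thus $P_x=P$, while $x/\delta\to\infty$.

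Finally let $\omega\to0$. By a diagonal argument it suffices to show that $\TV(P,P_x)\to0$ for $x=A\delta$ with $A$ fixed. Note that $x\to0$ and $xT=A\omega^{-1/3}\sqrt T\to\infty$. Fix $\epsilon\in(0,1)$, and let $P'$ be the law of the data when $h_x$ is used at times $t\le\epsilon T$ and $h$ afterwards. By Proposition~\ref{prop:llt} and \eqref{eq:sreg},
\[
\mathrm{KL}(P,P')\le Cx^2N\sum_{t\le\epsilon T}\frac{xT+1}{s_t}\le CA^3\epsilon^{1-\theta}.
\]
Let $E$ be the event that some user has $|R_t-r_*|\le x$ at some time $t\in(\epsilon T,T]$. The laws $P'$ and $P_x$ agree outside $E$. Hence $\TV(P',P_x)\le P'(E)$, and
\[
\TV(P,P_x)\le P(E)+2\,\TV(P,P').
\]
Under $P$ we have $\E(X_{t+1}^2\mid X_t)\le(1+1/t)^2X_t^2+1$. Condition on a user's first such visit. Then $X_T$ has conditional second moment at most $\epsilon^{-2}(x^2T^2+T)$. So $|X_T|\le2(xT+\sqrt T)/\epsilon$ with conditional probability at least $3/4$. Since $p_T\le C/s_T$, it follows that
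\[
P(E)\le\frac{CN(xT+\sqrt T)}{\epsilon s_T}=\frac C\epsilon\big(A\omega^{2/3}+\omega\big)\to0.
\]
Thus $\limsup\TV(P,P_x)\le C(A^3\epsilon^{1-\theta})^{1/2}$, and we let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By the tail assumption, there are integers $\bar T$ with $N^{1/4}\le\bar T=o(N^{1/3})$ and $N\PP(T>\bar T)\to0$. Replacing $T$ by $T\wedge\bar T$ preserves \eqref{eq:model} and changes the data with probability tending to zero. It changes $\mu(I)$ by at most $N\E(T-\bar T)_+\le CN\bar T^{-2}=O(N^{1/2})$. So after truncation,
\[
\mu(I)=N\int_Id\mathcal F+o(N^{2/3}),\qquad\text{uniformly in }I.
\]

Take $\ell=N^{-1/3}$, $m=N^{2/3}$ and a small constant $\rho$. Since $h'(r_0)>0$, we have $0<h(r_0)<1$. The differentiability of $h$ and $\mathcal F$ at $r_0$ gives (C1)--(C3), with $b=1$ and $\Lambda(du)=\mathcal F'(r_0)\,du$. Lemma~\ref{lem:max}(a) gives (C4), because $\bar T\log^4(2N\bar T)=o(m)$ and $\bar T^4=o(m^2)$. As $\mu([0,1])\le N\E T$, it also gives $M^*([0,1])=O_P(\sqrt N)$, which implies (C5). Proposition~\ref{prop:gen}(a) completes the proof.
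\end{proof}

\end{document}
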